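# Losing Bids as Coins: Deterministic Auctions with Imprecise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows the value distribution of $m$ i.i.d. buyers only up to earth mover's distance $\epsilon$ and maximizes worst-case revenue. With one buyer, randomization can be worth order $\sqrt\epsilon$. We ask whether it is still needed with several buyers, whose losing bids could serve as coins. We fix $m$ and a smooth, strictly regular estimate on $[0,1]$, and let $\epsilon$ be small.

For $m\ge3$, an explicit deterministic auction is within $O(\epsilon^{3/2})$ of the best randomized mechanism. It is exactly optimal if each buyer exceeds the monopoly price with probability less than $1/(m-1)$. For $m=2$, randomization is strictly necessary, and the best deterministic auction that sells only to a highest bidder loses $\Theta(\epsilon^{4/3})$. For every $m\ge2$, our deterministic auction beats every second price auction with a common random reserve, which refutes a conjecture of Li, Lu and Ye.

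## 1 Introduction

A seller who has one item and knows the distribution of her independent buyers has no use for randomness, since the optimal auction of Myerson (1981) is deterministic. This changes when the distribution is only estimated. Li, Lu and Ye (2019) let an adversary choose the true distribution within earth mover's distance $\epsilon$ of the estimate. For one buyer they show that the optimal price is random, and that a deterministic price can lose order $\sqrt\epsilon$. For several buyers they study fixed reserves and conjecture that a random reserve is optimal for regular estimates.

With several buyers, however, a deterministic mechanism need not have a fixed reserve. The price may depend on the losing bids, which are themselves random. The difficulty is that the adversary chooses their distribution after seeing the mechanism. He can erase their low-order digits, or create an atom of mass about $\sqrt\epsilon$. Can such bids replace a coin, and how many are needed?

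### 1.1 Our Problem and Results

Throughout, the estimate $F$ is smooth and strictly regular on $[0,1]$, the number of buyers $m$ is fixed, and $\epsilon$ is small. Let $p^*$ be the monopoly price of $F$.

Our auction uses a cutoff slightly below $p^*$. If two bids exceed the cutoff, it runs a second price auction. Otherwise it adds the rescaled quantiles of the losing bids modulo $1$ and turns the result into a price for the highest bidder.

**Informal Theorem 1.** *For $m\ge3$, this auction is within $O(\epsilon^{3/2})$ of the best randomized mechanism. If $F(p^*)>\frac{m-2}{m-1}$, it is exactly optimal.*

The condition says that a buyer expects fewer than one rival above the monopoly price. For three buyers it holds whenever the density is strictly decreasing, since then $F(p^*)>p^*f(p^*)=1-F(p^*)$. For any $m$ it holds for $1-F(v)=(1-v)/(1+Kv)$ with $K\ge(m-2)^2$.

The threshold of three buyers has a simple cause. The adversary can bias one bid by the square root of the budget he spends on it. For the sum of two independent bids, the bias is only linear in that budget. He then does better to spend the budget near the monopoly price, where a unit costs the seller about $\epsilon^{-1/3}$.

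**Informal Theorem 2.** *For $m=2$, the best deterministic guarantee is strictly below the best randomized one. The gap is $O(\epsilon^{4/3})$, and this order is tight for deterministic auctions that sell only to a highest bidder.*

**Informal Theorem 3.** *For every $m\ge2$, a second price auction whose reserve is common to all buyers and drawn independently of the bids falls $\Omega(\epsilon^{7/6})$ short of our deterministic auction.*

The formal statements are Theorems 1, 2 and 3.

### 1.2 Previous Work on Robust Mechanism Design

**Robust pricing and auctions.** The capped distribution and the log-uniform price used below come from the single-buyer solution of Li, Lu and Ye (2019). Chen, Hu and Wang (2024) treat the single-buyer problem for general convex ambiguity sets.

For i.i.d. buyers, random reserves are known to be optimal in three related settings:

- two buyers with a known mean (Bachrach and Talgam-Cohen, 2022; Zhang, 2022);
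- a known expected highest value (Bachrach et al., 2026);
- minimax regret (Anunrojwong, Balseiro and Besbes, 2022).

Our Lemma 3 follows the saddle-point method of these papers. Suzdaltsev (2020a,b) studies deterministic reserves and deterministic mechanisms under moment constraints.

**Removing randomness.** Using other bids in place of coins is an old idea. Aggarwal et al. (2005) use it to derandomize digital goods auctions up to a constant factor and an additive loss. Chen, He, Li and Sun (2019) purify Bayesian mechanisms exactly when the prior is known and atomless, and Liu et al. (2025) study deterministic implementation in single-item auctions. Here one mechanism must work for a whole ball of priors, including discrete ones.

Addition modulo $1$ is the jointly controlled lottery of Aumann and Maschler (1995). The contrast between one and two weak sources is familiar from Chor and Goldreich (1988). Pricing the highest bidder from the other bids is the format of Ronen (2001).

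## 2 Preliminaries

The estimate $F$ has a positive $C^1$ density $f$ on $[0,1]$, and its virtual value $\varphi(v)=v-(1-F(v))/f(v)$ satisfies $\varphi'>0$. Let $\varphi(p^*)=0$, $q^*=1-F(p^*)$ and $n=m-1$. All constants depend only on $F$ and $m$, and $\epsilon$ is sufficiently small in terms of them.

For a distribution $G$ on $[0,\infty)$, write $\bar G=1-G$ and $\pi_G(t)=t\bar G(t)$. The *ball* consists of all $G$ with $\int|G-F|\le\epsilon$. The integral is the earth mover's distance, which equals $\mathbb E|X-X'|$ under the quantile coupling of $X\sim F$ and $X'\sim G$.

Mechanisms are measurable, dominant-strategy truthful and ex post individually rational, in expectation over their coins. We may assume that a buyer with value $0$ pays $0$. The guarantee $\mathrm{Val}(\mathcal M)$ is the infimum of the revenue $Rev(\mathcal M,G)$ over the ball, with values drawn i.i.d. from $G$. Let $R$ be the supremum of all guarantees.

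A deterministic mechanism is given by thresholds $\theta_i(v_{-i})$. It is a *highest-bidder auction* if $\theta_i(v_{-i})\ge\max_{j\ne i}v_j$ always.

Let $\psi(s)=1-(1-s)^m-ms(1-s)^n$, so that $\psi(\bar G(t))$ is the probability that two or more values exceed $t$. Then
$$\psi'(s)=mn\,s(1-s)^{n-1},\qquad \psi''(s)=mn(1-s)^{n-2}(1-ns).$$
For atomless $G$, the second price auction with reserve $r$ earns
$$Rev(r,G)=r\,(1-G(r)^m)+\int_r^\infty\psi(\bar G).\tag{1}$$
Its derivative in $r$ at $G=F$ is $mF(r)^n\pi_F'(r)$.

**The capped distribution.** Define $G^*$ by $\bar G^*(t)=\min\{\bar F(t),\gamma/t\}$, with $\gamma$ chosen so that $G^*$ is at distance exactly $\epsilon$ from $F$. It differs from $F$ only on the *window* $[a,b]=\{\pi_F\ge\gamma\}$. Put $\delta=b-a$, $e=\bar F-\bar G^*$ and $\pi^*=\pi_{G^*}$. Since $\pi_F''(p^*)<0$, on the window
$$e(t)=\Theta\big((t-a)(b-t)\big),\qquad e'(t)=O(\delta),\qquad\text{and so}\quad\delta=\Theta(\epsilon^{1/3}).$$

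The virtual value $\varphi^*$ of $G^*$ is $0$ on the window and equals $\varphi$ elsewhere. By Myerson (1981), a mechanism with allocation $x$ earns $\mathbb E\sum_ix_i\varphi^*(v_i)$ under $G^*$. Hence
$$R\le U:=\mathbb E\max_i\varphi^*(v_i)_+=Rev(b,F).$$
A mechanism earns exactly $U$ under $G^*$ if it never sells to a value below $a$ and sells to a highest bidder whenever some value exceeds $b$.

By (1), $U$ lies $\Theta(\epsilon^{2/3})$ below the optimal revenue for $F$. A fixed reserve guarantees only $U-\Omega(\sqrt\epsilon)$, because the adversary can push mass $\Omega(\sqrt\epsilon)$ just below it.

For $G$ in the ball, write
$$D=\bar G-\bar G^*,\qquad \sigma=\int_a^bD,\qquad \|D\|^2=\int_a^bD^2 .$$
The number $\sigma$ is the part of the budget not used to lower values inside the window.

**Lemma 1.** *For every $G$ in the ball:*

1. $\int_{[a,b]^c}|G-F|\le\sigma\le2\epsilon$.
2. $\sup|G-F|$ *and* $\sup|D|$ *are* $O(\sqrt\epsilon)$, *and* $\|D\|^2=O(\epsilon^{3/2})$.
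3. $|G(t)-F(t)|=O(\sqrt\sigma)$ *at* $t=a-\sqrt\epsilon$.

*Proof.* Part 1 follows from $\sigma=\epsilon-\int_a^b(G-F)$.

Suppose $|G(t)-F(t)|=d$. Since $G$ is monotone and $F$ is Lipschitz, $|G-F|\ge d/2$ on an interval of length $\Omega(d)$ with endpoint $t$. So $d^2=O(\epsilon)$. Together with $e=O(\delta^2)$ and $\int|D|\le2\epsilon$, this gives part 2. If $t=a-\sqrt\epsilon$, a constant fraction of that interval lies outside the window, so $d^2=O(\sigma)$. ∎

The next lemma is how independence helps the seller.

**Lemma 2.** *Let $(X,X')$ and $(Y,Y')$ be independent pairs, where $X$ and $Y$ have densities bounded by $L_X$ and $L_Y$. For every $k>0$,*
$$\Pr\big(|X'-Y|\le|Y-Y'|\big)\le2(1+k)L_X\,\mathbb E|Y-Y'|+\frac{2L_Y}{k}\,\mathbb E|X-X'|.$$

*Proof.* Suppose the event holds. If $|X-X'|\le k|Y-Y'|$, then $X$ is within $(1+k)|Y-Y'|$ of $Y$. Otherwise $Y$ is within $|X-X'|/k$ of $X'$. Bound the first possibility by conditioning on $(Y,Y')$, and the second by conditioning on $(X,X')$. ∎

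## 3 Multiple Buyer Case

For $t\in[a,b]$, define
$$H(t)=1+\frac{1}{F(a)^n}\left(F(b)^n\,\frac{\ln(t/a)}{\ln(b/a)}-G^*(t)^n\right),\qquad \lambda=\frac{mF(b)^n}{\ln(b/a)}=\Theta(1/\delta).$$
Then $H(a)=0$, $H(b)=1$, and
$$mF(a)^n\,tH'(t)=\lambda-\psi'(\bar G^*(t)).\tag{2}$$
So $H$ is a distribution on the window with density $\Theta(1/\delta)$. For $x\ge0$, let $\langle x\rangle$ be obtained by subtracting $1$ until the result is at most $1$.

**The auction $\mathcal M_\tau$, for a cutoff $\tau\le a$.** Let $i$ be the highest bidder, with ties broken by index.

- If the second highest bid exceeds $\tau$, buyer $i$ wins and pays that bid.
- Otherwise let $P=H^{-1}\big(\big\langle\sum_{j\ne i}F(v_j)/F(\tau)\big\rangle\big)$. Buyer $i$ wins and pays $P$ if $v_i>P$.

Each buyer faces a threshold that depends only on the other bids and is at least their maximum. So $\mathcal M_\tau$ is a truthful, deterministic highest-bidder auction.

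**Theorem 1.** *Let $m\ge3$. Then $\mathrm{Val}(\mathcal M_a)\ge U-O(\epsilon^{3/2})$. If $F(p^*)>\frac{m-2}{m-1}$, then*
$$\mathrm{Val}(\mathcal M_a)=R=U=b\,(1-F(b)^m)+\int_b^1\psi(\bar F).$$

In the exact case, the seller could guarantee no more even if she were told the true distribution. To prove the theorem, we first analyze the auction with a real coin and then bound the effect of removing it.

### 3.1 The Auction with a Coin

Let $\widetilde{\mathcal M}_\tau$ be the same auction with $P$ drawn from $H$ independently of the bids. Write $\eta=G(\tau)-F(\tau)$, which is $O(\sqrt\epsilon)$.

**Lemma 3.** *There is a constant $c>0$ such that, for all $G$ in the ball, the following hold.*

1. *If $m\ge2$ and $\tau=a$, then*
$$Rev(\widetilde{\mathcal M}_\tau,G)\ge U+\tfrac\lambda2\sigma+c\eta^2+\big(\tfrac12\psi''(q^*)-O(\delta)\big)\|D\|^2 .$$
2. *If $m=2$ and $\tau=a-\sqrt\epsilon$, then* $Rev(\widetilde{\mathcal M}_\tau,G)\ge U+\frac\lambda2\sigma-O(\delta\epsilon)$.

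*Proof.* Both versions of the auction earn
$$\tau\psi(\bar G(\tau))+\int_\tau^\infty\psi(\bar G)+mG(\tau)^n\,\mathbb E\,\pi_G(P),\tag{3}$$
where $P$ is conditioned on the other $n$ values being at most $\tau$. On the window, $\pi_G(t)=\gamma+tD(t)$.

Put $A(s)=\tau\psi(s)+m\gamma(1-s)^n$ and $\rho=(G(\tau)/F(a))^n$. By (2) and (3),
$$\begin{aligned}
Rev(\widetilde{\mathcal M}_\tau,G)-Rev(\widetilde{\mathcal M}_\tau,G^*)={}&\big[A(\bar F(\tau)-\eta)-A(\bar F(\tau))\big]+\int_{[\tau,\infty)\setminus[a,b]}\big(\psi(\bar G)-\psi(\bar F)\big)\\
&+\int_a^b\big(\psi(\bar G)-\psi(\bar G^*)-\psi'(\bar G^*)D\big)\\
&+\rho\lambda\sigma+(1-\rho)\int_a^b\psi'(\bar G^*)D .
\end{aligned}$$
The second term is $O(\sigma)$ by Lemma 1. The third is $(\frac12\psi''(q^*)+O(\delta))\|D\|^2$ by Taylor's theorem. The last integral is $O(\sigma+\delta\int_a^b|D|)$. Also
$$A'(s)=mn(1-s)^{n-1}(\tau s-\gamma).$$

Suppose $\tau=a$. The revenue under $G^*$ is $U$. At $s=\bar F(a)=\gamma/a$ we have $A'=0$ and $A''=\Omega(1)$, so the first term is $\Omega(\eta^2)$. Since $1-\rho=O(\eta)$ and $\int_a^b|D|\le\sqrt\delta\,\|D\|$, the last term is $O(\sigma)+O(\delta^{3/2})(\eta^2+\|D\|^2)$. Part 1 follows because $\lambda\to\infty$.

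Suppose $m=2$ and $\tau=a-\sqrt\epsilon$. Under $G^*$ the auction allocates suboptimally only when both values lie in $(\tau,a)$. This has probability $O(\epsilon)$ and costs virtual value $O(\delta)$. The function $A$ is convex with $A'(\bar F(\tau))=O(\delta\sqrt\epsilon)$, so the first term is at least $-O(\delta\epsilon)$. The third term equals $\|D\|^2\ge0$. Finally $1-\rho=O(\sqrt\epsilon)$, so the last term is $O(\sigma+\delta\epsilon)$. ∎

### 3.2 Removing the Coin

**Lemma 4.** *Let $m\ge3$ and $\tau=a$. For every $G$ in the ball, the price $P$ in $\mathcal M_a$, conditioned as in (3), satisfies*
$$\sup_t|\Pr(P\le t)-H(t)|=O(\sigma+\eta^2).$$

*Proof.* Let $\xi=F(v)/F(a)$, where $v\sim G$ is conditioned on $v\le a$. Let $\zeta$ be uniform on $[0,\kappa]$, where $\kappa=G(a)/F(a)=1+O(\eta)$.

At $x=F(w)/F(a)\le1$, the distribution functions of $\xi$ and $\zeta$ differ by at most $|G(w)-F(w)|/G(a)$. Above $1$, the area between them is $O(\eta^2)$. By Lemma 1, they can be coupled with $\mathbb E|\xi-\zeta|=O(\sigma+\eta^2)$. Take two independent copies of this pair.

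Fix a real $z$. Apply Lemma 2 with $k=1$ to $(X,X')=(z-\zeta_1,z-\xi_1)$ and $(Y,Y')=(\zeta_2,\xi_2)$. It shows that replacing $\xi_2$ by $\zeta_2$ changes $\Pr(\xi_1+\xi_2\le z)$ by $O(\sigma+\eta^2)$. Then replacing $\xi_1$ by $\zeta_1$ changes it by the same order, because $\zeta_2$ has bounded density.

The density $u$ of $\zeta$ modulo $1$ is within $O(\eta)$ of $1$ in $L^1$. On the circle, $u*u-1=(u-1)*(u-1)$. So $\zeta_1+\zeta_2$ is within $O(\eta^2)$ of uniform in total variation.

Therefore $\xi_1+\xi_2$ falls in any arc, single points included, with probability within $O(\sigma+\eta^2)$ of the arc's length. Conditioning on the remaining losing bids only rotates the arc. ∎

*Proof of Theorem 1.* The total variation of $\pi_G$ on the window is at most $\delta+G(b)-G(a)=O(\delta)$. By (3), Lemma 4 and integration by parts, $\mathcal M_a$ and $\widetilde{\mathcal M}_a$ differ in revenue by $O(\delta)(\sigma+\eta^2)$. The terms $\frac\lambda2\sigma+c\eta^2$ in Lemma 3 absorb this difference, so
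$$Rev(\mathcal M_a,G)\ge U+\big(\tfrac12\psi''(q^*)-O(\delta)\big)\|D\|^2 .$$
The first claim follows from $\|D\|^2=O(\epsilon^{3/2})$. If $F(p^*)>\frac{m-2}{m-1}$, then $\psi''(q^*)>0$ and the right side is at least $U$. Since $R\le U$, the second claim follows. ∎

## 4 Two Buyer Case

With two buyers there is only one losing bid, and it cannot fully replace the coin.

**Theorem 2.** *Let $m=2$. Then $R=U$, and:*

1. $\mathrm{Val}(\mathcal M_\tau)\ge R-O(\epsilon^{4/3})$ *for* $\tau=a-\sqrt\epsilon$.
2. *Every deterministic highest-bidder auction guarantees at most* $R-\Omega(\epsilon^{4/3})$.
3. *Every deterministic mechanism guarantees at most* $R-\exp\big(-O(\epsilon^{-1/3}\log\frac1\epsilon)\big)$.

Part 2 covers every deterministic mechanism with $\theta_1=\theta_2$, since $\theta_1(u)<u$ would make both buyers win at $(u,u)$. The equality $R=U$ follows from Lemma 3(1), as $\psi''=2$.

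### 4.1 The Guarantee of One Losing Bid

*Proof of Theorem 2(1).* Let $p(w)=H^{-1}(F(w)/F(\tau))$, which is $O(\delta)$-Lipschitz on $[0,\tau]$. Draw $q$ uniformly from $[0,\min\{F(\tau),G(\tau)\}]$, and put
$$Y=p(F^{-1}(q)),\qquad Y'=p(G^{-1}(q)).$$
Then $Y$ has density $O(1/\delta)$, and $\mathbb E|Y-Y'|=O(\delta\sigma)$ by Lemma 1(1).

The laws of $Y$ and $Y'$ are within $O(\eta)$, in total variation, of the laws of $P$ with and without the coin. On the window, $\pi_G=\gamma+O(\sqrt\epsilon)$. By Lemma 1(3), substituting $Y$ and $Y'$ for $P$ in (3) therefore causes an error of $O(\sqrt{\sigma\epsilon})$. Next,
$$|\pi_G(Y)-\pi_G(Y')|\le|Y-Y'|+|G(Y)-G(Y')|.$$

Couple $X\sim F$ and $X'\sim G$, independently of $q$, with $\mathbb E|X-X'|\le\epsilon$. Then $\mathbb E|G(Y)-G(Y')|$ is the probability that $X'$ falls between $Y$ and $Y'$. It vanishes if $\sigma=0$. Otherwise, Lemma 2 with $k=\delta^{-1}\sqrt{\epsilon/\sigma}$ bounds it by $O(\sqrt{\sigma\epsilon})$.

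So removing the coin costs $O(\sqrt{\sigma\epsilon})\le\frac\lambda2\sigma+O(\delta\epsilon)$. Lemma 3(2) finishes the proof, since $\delta\epsilon=\Theta(\epsilon^{4/3})$. ∎

### 4.2 The Limits of One Losing Bid

The adversary's plan has two steps. He first gathers values in the window into narrow clusters, which costs him nothing on average. He then shifts low bids slightly, so that the prices they generate land just above the clusters.

Fix a deterministic mechanism with guarantee $U-g$. All distributions in this subsection have densities on $[0,1]$, so we may cap the thresholds at $1$. Put $k=\lceil\delta^{-3}\rceil$ and define
$$\omega(y)=(1-y)_+^2-(1-ky)_+^2,\qquad Z(h)=\sum_{i=1}^2\int_a^b\omega\!\left(\frac{\big(G^*(u)-G^*(\theta_i(u))\big)_+}{h}\right)dG^*(u).$$
The quantity $Z(h)\ge0$ measures how often a buyer can win with a bid slightly below the rival's.

**Lemma 5.** *There are constants $c_1,c_2>0$ such that, if $0<h\le c_1\delta^2$ and $Z(h)\le c_2\delta^2$, then $g\ge c_2\delta^2h$.*

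*Proof of Theorem 2(2,3), given Lemma 5.* A highest-bidder auction has $Z=0$. Taking $h=c_1\delta^2$ gives $g=\Omega(\delta^4)$.

For a general mechanism, let $h_j=c_1\delta^2k^{-j}$. The sum $\sum_{j\ge0}\omega(k^jy)$ telescopes and is at most $1$, so $\sum_jZ(h_j)=O(\delta)$. Some $j=O(1/\delta)$ therefore has $Z(h_j)\le c_2\delta^2$. This gives $g\ge c_1c_2\delta^4k^{-O(1/\delta)}$. ∎

To prove Lemma 5, we need three tools.

*A bilinear form.* The *tail* of a signed measure $\mu$ is $\bar\mu(t)=\mu((t,1])$. Put
$$B(\mu,\mu')=\sum_i\int\theta_i(w)\,\bar\mu(\theta_i(w))\,d\mu'(w).$$
The revenue under $G$ is $Rev(G)=B(G,G)$. Also $|B(\mu,\mu')|$ is at most twice the product of the total variation norms of $\mu$ and $\mu'$.

*A way to recover budget.* Let $\Gamma$ be the signed measure $F-G^*$. Its tail is $e$, which has area $\epsilon$. It has density $O(\delta)$ and norm $O(\delta^2)$. So adding $\alpha\Gamma$, with $|\alpha|\le1$, changes the revenue by $O(|\alpha|\delta^2)$.

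*The loss at $G^*$.* The difference $U-Rev(G^*)\le g$ is the expectation of the nonnegative quantity
$$\max_i\varphi^*(v_i)_+-\sum_ix_i\varphi^*(v_i).$$
Let $\Lambda(w)$ be the sum of its conditional expectations given $v_1=w$ and given $v_2=w$. Let $\ell(w)=\sum_i(\gamma-\pi^*(\theta_i(w)))\ge0$. Then
$$\int\Lambda\,dG^*\le2g,\qquad \ell(w)\le\Lambda(w)+2\varphi^*(w)_+.\tag{4}$$
Indeed, given $v_2=w$, the maximum has mean at least $\gamma$, buyer 1's term has mean $\pi^*(\theta_1(w))$, and buyer 2's term is at most $\varphi^*(w)_+$.

Let $S=[0,p^*/2]$, and call $\theta_1(w),\theta_2(w)$ the *prices at $w$*. We first show that a good mechanism spreads these prices out.

**Lemma 6.** *There is a constant $\beta>0$ with the following property. If $h\le\delta^2$ and $g\le\delta^2h$, there are a shift $0<y=O(h/\delta)$ and a set of points $w$, of measure at least $|S|/2$, such that:*

- *$w$ and $w+y$ lie in $S$, and their four prices lie in $J'=[a+2\beta\delta,b-2\beta\delta]$;*
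- *each price at $w$ differs by more than $h$ in $G^*$-quantile from each price at $w+y$.*

*Proof.* Let $\nu(A)=\sum_i|\{w\in S:\theta_i(w)\in A\}|$. Take a finite union of intervals $A$ within distance $\delta^{3/2}$ of the window, and a radius $r\le\delta^2$. Write $A^r$ for the $r$-neighborhood of $A$.

Let $\Delta$ have tail $-c_0(r-\mathrm{dist}(t,A))_+$, and let $\alpha\epsilon$ be the area of this dip. Thus $\alpha=O(r|A^r|/\epsilon)$. For a small constant $c_0$, we have $|\Delta|\le G^*/4$ and $\alpha\le1/2$. Then $G^*+\Delta+\alpha\Gamma$ is in the ball, so
$$U-g\le Rev(G^*)+B(\Delta,G^*+\Delta)+B(G^*,\Delta)+O(r|A^r|/\delta).$$
The tail of $\Delta$ is nonpositive, so $B(\Delta,G^*+\Delta)\le-\Omega(r\,\nu(A))$. By (4),
$$B(G^*,\Delta)=-\int\ell\,d\Delta\le g+O\big(\delta\,|A^r\cap(b,1]|\big).$$
Therefore
$$\nu(A)=O\left(\frac{|A^r|}{\delta}+\frac gr+\frac{\delta\,|A^r\cap(b,1]|}{r}\right).\tag{5}$$

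*Most prices lie in $J'$.* A price farther than $\delta^{3/2}$ from the window has $\gamma-\pi^*=\Omega(\delta^{5/2})$. By (4), such prices have $\nu$-mass $O(g/\delta^{5/2})=o(1)$. Apply (5) with $r=\delta^2$ to the two remaining intervals outside $J'$. Their mass is $O(\beta+\sqrt\delta)$. So for a small constant $\beta$, both prices lie in $J'$ for 99% of $S$.

*Most prices lie in light pieces.* Cover $J'$ by consecutive pieces of length $h$. Call a piece *heavy* if its $\nu$-mass exceeds $Kh/\delta$, and *light* otherwise. The union $A$ of the heavy pieces has $|A^h|\le3\delta\,\nu(A)/K$. For a large constant $K$, (5) with $r=h$ gives $\nu(A)=O(g/h)=o(1)$.

Call $w$ *good* if both its prices lie in $J'$ and in light pieces. At least 98% of $S$ is good. For any $w$, the good points with a price within quantile distance $h$ of a price at $w$ have measure $O(h/\delta)$.

Choose $y$ uniformly from $[y_0,2y_0]$, where $y_0$ is a large constant multiple of $h/\delta$. The points $w$ with the required properties then have expected measure at least $0.96|S|-2y_0-0.1|S|\ge|S|/2$. ∎

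*Proof of Lemma 5.* We may assume $g\le\delta^2h$. Let $J=[a+\beta\delta,b-\beta\delta]$, on which $e=\Omega(\delta^2)$.

**Step 1: clusters.** Cut the $G^*$-quantile axis by a uniformly shifted grid of spacing $h$, and keep the $O(\delta/h)$ cells inside $J$. Split each cell $I_j$ into $k$ parts of equal mass. Choose one part $I_j'$ uniformly, independently across cells. Put
$$\Delta_j=\tfrac12\big(k\,G^*|_{I'_j}-G^*|_{I_j}\big),\qquad \alpha_j=-\frac1\epsilon\int\bar\Delta_j,\qquad G_1=G^*+\sum_j(\Delta_j+\alpha_j\Gamma).$$
We have $\alpha_j=O(h^2/\epsilon)$, so $\alpha=\sum_j\alpha_j$ satisfies $|\alpha|\le1/4$ when $c_1$ is small. Hence $G_1$ is a distribution.

Given the grid, the summands are independent with mean zero. Each $\Delta_j$ has norm at most $h$, and each $\alpha_j\Gamma$ has norm $O(h^2/\delta)$. Thus $\mathbb EG_1=G^*$ and
$$\mathbb E\,Rev(G_1)=Rev(G^*)+\mathbb E\sum_jB(\Delta_j,\Delta_j)+O(h^2).$$

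Use quantile coordinates $x,x'$. When $x$ is farther than $h$ from the ends of $J$, the measure $\mathbb E\sum_j\Delta_j\otimes\Delta_j$ has density
$$\tfrac14\Big[k\big(1-k|x'-x|/h\big)_+-\big(1-|x'-x|/h\big)_+\Big].$$
Its integral over $x'>x-z$ is $\frac h8\,\mathrm{sign}(z)\,\omega(|z|/h)$. The remaining $x$ contribute $O(h^2)$ to $\mathbb E\sum_jB(\Delta_j,\Delta_j)$. Take $x=G^*(u)$ and $z=x-G^*(\theta_i(u))$, and use $0\le\theta_i\le1$. This gives
$$\mathbb E\,Rev(G_1)\le U+\tfrac h8Z(h)+O(h^2).\tag{6}$$

**Step 2: nearby low bids yield different revenues.** Define
$$\Phi(w)=\sum_i(\pi_{G_1}-\pi^*)(\theta_i(w)).$$
For $t$ in a kept cell, let $\chi(t)$ be the indicator that the chosen part lies entirely above $t$, minus its probability given the grid. Elsewhere let $\chi(t)=0$. Put $\Psi(w)=\sum_i\chi(\theta_i(w))$.

Unless $t$ lies in a chosen part, $\sum_j\bar\Delta_j(t)=\frac h2(\chi(t)+O(1/k))$. By Hoeffding's inequality, $|\alpha|\delta^2\le\delta^{1/4}h$ except with probability $e^{-\Omega(\delta^{-1/2})}$. So, uniformly in $w$,
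$$\Phi(w)=\tfrac{p^*h}{2}\big(\Psi(w)+o(1)\big)\quad\text{except with probability }O(\delta^3).\tag{7}$$

Let $V=\Psi(w)-\Psi(w')$, and define the pseudometric $d(w,w')=\mathbb E|V|$. Given the grid, $V$ is an integer-valued variable minus its mean, and $|V|\le4$. It takes at most one value in $(-\frac12,\frac12)$. Since its mean is zero, that value accounts for at most half of its absolute mean. Hence
$$\Pr(|V|\ge\tfrac12)\ge d(w,w')/8.\tag{8}$$

For a pair $w,w+y$ from Lemma 6, the variables $\Psi(w)$ and $\Psi(w+y)$ depend on different cells. They are therefore independent given the grid. The two indicators in $\Psi(w)$ are independent or nested, so their covariance is nonnegative. Consequently
$$d(w,w+y)\ge\mathbb E|\Psi(w)|\ge\tfrac12\mathbb E\Psi(w)^2\ge\tfrac12\mathbb E\chi(\theta_1(w))^2=\tfrac1{12}(1-k^{-2})\ge\tfrac1{16}.$$

Let $N=\lceil K\delta^{-2}\rceil$, for a new large constant $K$, and let $s=y/N=O(\delta h/K)$. The triangle inequality gives
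$$\int_{w,\,w+s\in S}d(w,w+s)\,dw\ge\frac{|S|}{32N}.$$
Let $T$ be the set of $w$ with $w,w+s\in S$ and $|\Phi(w)-\Phi(w+s)|\ge p^*h/8$. By (7) and (8),
$$\mathbb E|T|\ge\frac{|S|}{256N}-O(\delta^3)=\Omega(\delta^2/K).$$

**Step 3: shifting the low bids.** Let $c_3=\min f/4$. For each $w\in T$, move mass $c_3\,dw$ between $w$ and $w+s$, toward the point with smaller $\Phi$. Call the resulting signed measure $\Sigma$. Then $|\Sigma|\le G^*$ and $|\bar\Sigma|\le c_3s$.

The move costs distance at most $\alpha'\epsilon$, where $\alpha'=c_3s|T|/\epsilon\le1/4$ for small $c_1$. Put
$$G_2=G_1+\Sigma+\alpha'\Gamma.$$
This is a distribution. On the window,
$$\bar F-\bar G_2=(1-\alpha-\alpha')e-\sum_j\bar\Delta_j.$$
This function is nonnegative for small $c_1$, and its integral is $(1-\alpha')\epsilon$. So $G_2$ is in the ball. Its revenue satisfies
$$Rev(G_2)-Rev(G_1)=\int(\Phi-\ell)\,d\Sigma+B(\Sigma,G_1+\Sigma)+O(h|T|/K).$$

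By construction, $\int\Phi\,d\Sigma\le-c_3p^*h|T|/8$. By (4), $-\int\ell\,d\Sigma\le2g$.

The term $B(\Sigma,G_1+\Sigma)$ involves only points $w$ with a price in $S$. At such a point, all values in $(p^*/2,3p^*/4)$ win, so $\Lambda(w)=\Omega(1)$. These points therefore have $G^*$-mass $O(g)$. Since $\mathbb EG_1=G^*$, the term has expectation $O(sg)\le g$.

Fix $K$ large enough that the error $O(h|T|/K)$ is at most half of $c_3p^*h|T|/8$. With (6), we obtain
$$U-g\le\mathbb E\,Rev(G_2)\le U+3g+\tfrac h8Z(h)+O(h^2)-\Omega(\delta^2h).$$
The implied constants do not depend on $c_1$ or $c_2$. Taking both small proves the lemma. ∎

## 5 Second Price With Random Reserve

A random reserve makes (1) concave in $G(r)$, and the adversary can exploit this by randomizing. Our auction avoids the problem because it uses a reserve only when at most one bid exceeds the cutoff.

**Theorem 3.** *Let $m\ge2$. Every second price auction whose reserve is common to all buyers and drawn independently of the bids guarantees at most $U-\Omega(\epsilon^{7/6})$. It therefore falls $\Omega(\epsilon^{7/6})$ short of the deterministic auction in Theorem 1 or Theorem 2(1).*

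*Proof.* We construct a random distribution in the ball against which every fixed reserve earns at most $U-\Omega(\delta^{7/2})$ in expectation.

Let $\kappa=c\,\delta^{7/2}$, with $c$ chosen last, and let $G'$ be the distribution capped at $\gamma-\kappa$. Its distance from $F$ is $\epsilon+O(\kappa\delta)$. Let $b'$ be the right end of its window. By (1), its optimal revenue is
$$Rev(b',F)=U+\int_b^{b'}mF^n\pi_F'\le U-mF(b)^n\kappa .$$

Let $N=\lceil\delta^{-1/2}\rceil$. Take equally spaced tent functions $u_1,\dots,u_N$ of height $1$, whose half-width and spacing are both $\delta/(2N+2)$. Place them on the middle half of $[a,b]$. Their sum $u$ satisfies $u\le1$ and $\int u\ge\delta/4$. For $j$ uniform in $\{1,\dots,N\}$, put
$$\bar G_j=\bar G'+K\kappa u+c_0\delta^2(u-Nu_j).$$

For a small constant $c_0$, the added terms have small slope and keep $\bar G_j\le\bar F$. So $G_j$ is a distribution with a density. The last term integrates to zero, so for a large constant $K$, every $G_j$ is in the ball.

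At each point, $u-Nu_j$ has mean zero. Its variance is $N\sum_ju_j^2-u^2$, which lies between $(N/2-1)u^2$ and $N$. For $r$ in the window, $x\mapsto r(1-x^m)$ is strongly concave near $F(p^*)$. Expanding (1) to second order gives, for every reserve $r$,
$$\mathbb E_j\,Rev(r,G_j)\le Rev(r,G')+O(\kappa)\,u(r)-\Omega(\delta^{7/2})\,u(r)^2+O(\delta^{9/2}).$$
The two middle terms sum to at most $O(\kappa^2\delta^{-7/2})=O(c\kappa)$. For small $c$, the right side is $U-\Omega(\kappa)$. Averaging over the seller's reserve proves the theorem. ∎

## 6 Conclusion and Future Direction

For smooth, strictly regular estimates and small errors, losing bids recover nearly all the value of randomization. One losing bid reduces the gap from order $\epsilon^{1/2}$ to $O(\epsilon^{4/3})$, but cannot close it. Two or more reduce it to $O(\epsilon^{3/2})$, and close it exactly when $F(p^*)>\frac{m-2}{m-1}$.

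Two questions remain open. For two buyers, the exponent $4/3$ is proved tight only for highest-bidder auctions. For unrestricted deterministic mechanisms, our lower bound is positive but exponentially small. For $m\ge3$ and $F(p^*)\le\frac{m-2}{m-1}$, we do not know whether the gap is zero.
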